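\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\true}{\mathrm{T}}

\title{A Short Inconsistency Proof for\\ Relational Dependency Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Inconsistency Proof for Relational Dependency Networks}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The log-linear proportion equation turns a template Bayesian network (BN) into
a relational dependency network (RDN). Schulte, Qian, Kirkpatrick, Yin and Sun
showed that the resulting conditional distributions are inconsistent if some
edge joins nodes with different population variables. We give a shorter proof:
ground the template with one individual per variable, then duplicate one
individual. The duplicate leaves the log odds ratio at one end of an edge
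unchanged, and halves or erases it at the other end. Consistency requires the
two to be equal, so it fails before or after the duplication. The proof covers
variables with any finite domain, and targets that are relationships as well as
attributes.
\end{abstract}

\section{Introduction}

A dependency network specifies a distribution for each variable given all the
others \cite{Heckerman2000}. These distributions need not come from any joint
distribution. Schulte et al.\ \cite{Schulte2014} construct relational dependency
networks from template Bayesian networks. Their main theorem, proved in the
appendix of their paper, says that the construction is inconsistent as soon as a
parent and a child have different population variables. Their proof builds a
query in which two ground nodes have different relevant family counts, factors
both conditional distributions, and tracks the exponents through a product of
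probability ratios. We instead compare two databases that differ by one
individual. This paper contributes:
\begin{enumerate}
\item A self-contained proof of the theorem in which the family under study has
at most two groundings, so that no counting or factorization is needed.
\item Examples showing why the hypotheses are needed, an extension to
prescribed populations, and a converse.
\end{enumerate}

\section{Template Networks and the Proportion Equation}

We recall the model of \cite{Schulte2014} and state the theorem.

\subsection{Template Bayesian Networks}

A \textbf{template BN} is a finite directed acyclic graph whose nodes are terms
$f(\tau_1,\dots,\tau_k)$, each $\tau_i$ being a constant or a population variable
\cite{Poole2003}. Every node has a finite domain and a table $\theta$ of
probabilities conditional on its parents. The model takes logarithms of these
parameters, so they are positive. Some functors are Boolean
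\textbf{relationships}; the rest are \textbf{attributes}. The \textbf{family} of a
node consists of the node together with its parents.

Each variable ranges over a finite nonempty population. A \textbf{grounding} of a
node or family replaces its variables by individuals from their populations. We
call an edge \textbf{balanced} if its two ends contain the same set of variables,
and \textbf{unbalanced} otherwise.

\subsection{The Log-linear Proportion Equation}

Fix a target $T^*=T\gamma$, where $\gamma$ is a grounding of the template node
$T$, and fix values for all ground nodes. Consider a family that contains $T$.
Each grounding of the family that extends $\gamma$ gives values to its members,
and so selects an entry of the family's table $\theta$. Such a grounding is
\textbf{relevant} if it gives the value true to every relationship in the family
other than $T$.

\begin{definition}[Schulte et al.]\label{def:eq}
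The \textbf{term} of a family for $T^*$ is the average of $\ln\theta$ over its
relevant groundings. Given values $\Lambda^*$ for all other ground nodes,
\begin{equation}\label{eq:prop}
P(T^*=t\mid\Lambda^*)\;\propto\;
\exp\sum_{\text{families }\Phi\,\ni\,T}
\bigl(\text{term of $\Phi$ for $T^*$, evaluated at }T^*=t,\Lambda^*\bigr).
\end{equation}
\end{definition}

This is Definition~1 of \cite{Schulte2014}, with each proportion-weighted sum
written as an average. When a family has no relevant grounding, the proportions
are $0/0$, and \cite{Schulte2014} assigns them no value. There are two natural
rules: \textbf{omission} sets the term to $0$, and \textbf{fallback} averages over
all groundings that extend $\gamma$. One proof serves for both.

\subsection{The Inconsistency Theorem}

An edge $T_1\to T_2$ is \textbf{non-redundant} if there are values $s,s'$ of $T_1$,
and values $\pa$ of the other parents of $T_2$, such that
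\begin{equation}\label{eq:nonred}
\theta(\,\cdot\mid s,\pa)\neq\theta(\,\cdot\mid s',\pa).
\end{equation}
Under omission we require $\pa$ to contain no false relationship. The proof in
\cite{Schulte2014} requires this too, since it gives the values $\pa$ to relevant
groundings. Under fallback, $\pa$ is unrestricted.

\begin{theorem}[Schulte et al.]\label{thm:main}
Suppose that a template BN has an unbalanced edge, and that its unbalanced edges
are non-redundant. Then there are populations, ground instances $T_1^*,T_2^*$ of
the ends of an edge, and values $\Lambda^*$ for all other ground nodes, such that
no joint distribution of $(T_1^*,T_2^*)$ has the conditionals
$P(T_1^*\mid T_2^*,\Lambda^*)$ and $P(T_2^*\mid T_1^*,\Lambda^*)$.
\end{theorem}

We call the populations together with $\Lambda^*$ a \textbf{database}. As in
\cite{Schulte2014}, the database is chosen in the proof.
Section~\ref{sec:scope} shows that the theorem is false without this freedom,
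and false under omission without the requirement on $\pa$.

\section{Proof of Inconsistency}\label{sec:proof}

We first choose an edge and recall the odds ratio test for consistency. We then
apply the test before and after duplicating an individual.

\subsection{The Edge and Its Odds Ratio}

Take an unbalanced edge $T_1\to T_2$ whose child comes as late as possible in a
topological order. A common child of $T_1$ and $T_2$ would be joined to both by
balanced edges, so $T_1$ and $T_2$ would have the same variables. Hence the
family $\Phi$ of $T_2$ is the only family that contains both nodes.

Take $s,s',\pa$ as in \eqref{eq:nonred}. The two distributions differ and both
sum to $1$, so the first is larger at some value $u$ of $T_2$ and smaller at some
value $u'$. For a function $f(t_1,t_2)$, put
\begin{equation}\label{eq:delta}
\Delta f=\bigl[f(s,u)-f(s',u)\bigr]+\bigl[f(s',u')-f(s,u')\bigr].
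\end{equation}
The operator $\Delta$ is linear and vanishes on functions of one argument. For
$f=\ln\theta(t_2\mid t_1,\pa)$, both brackets are positive.

Given a database and targets $T_1^*,T_2^*$, define the \textbf{interactions}
\[
I(T_1)=\Delta\ln P(t_1\mid t_2,\Lambda^*),\qquad
I(T_2)=\Delta\ln P(t_2\mid t_1,\Lambda^*).
\]
Suppose that a joint distribution $p$ has these two conditionals. They are
positive, so $p$ is positive. The logarithm of each differs from $\ln p$ by a
function of one argument. Therefore
\begin{equation}\label{eq:test}
\text{consistency implies}\quad I(T_1)=\Delta\ln p=I(T_2).
\end{equation}

\subsection{Duplicating an Individual}

Name the ends of the edge $X$ and $Y$, so that some variable $\A$ occurs in $X$
but not in $Y$. We use two databases, with interactions $I$ and $I'$.

\begin{description}
\item[Database $D$.] Give each variable its own population, consisting of one
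fresh individual. Every template node has one ground instance. The targets are
the instances $X^*,Y^*$ of $X,Y$. Give the other parents of $T_2$ the values
$\pa$, and the remaining nodes any values.
\item[Database $D'$.] Keep these targets and values, and add a second fresh
individual to the population of $\A$. Give the new instance of $X$ a fixed value
$x_0$, which is true if $X$ is a relationship. Every other new instance of a
template node copies the value of the old instance.
\end{description}

In both databases, different template nodes have different instances. So in
\eqref{eq:prop} for either target, the terms of families other than $\Phi$ depend
only on that target's value. The normalizing constant depends only on the other
target's value. Thus \emph{the interaction of a target is $\Delta$ of the term of
$\Phi$ for that target}.

\begin{lemma}\label{lem:one}
$I(T_1)>0$.
\end{lemma}

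\begin{proof}
In $D$ the family $\Phi$ has one grounding. Its term for $T_1^*$ is
$\ln\theta(t_2\mid t_1,\pa)$, except that omission makes it $0$ when $T_2$ is a
relationship and $t_2$ is false. The exception replaces at most one of the two
positive brackets in \eqref{eq:delta} by $0$. \qed
\end{proof}

\begin{lemma}\label{lem:two}
$I'(X)=I(X)$, whereas $I'(Y)$ is $0$ or $I(Y)/2$.
\end{lemma}

\begin{proof}
The target $X^*$ fixes $\A$, so it has the same single grounding of $\Phi$ in $D'$
as in $D$, and its term is unchanged.

The target $Y^*$ has two groundings of $\Phi$ in $D'$. If the targets have values
$x,y$, these carry the values $(x,y,\pa)$ and $(x_0,y,\pa)$. Suppose that $X$ is a
relationship and $\pa$ contains no false relationship. Then the second grounding
is relevant, and the first is relevant only if $x=x_0$. The average does not
depend on $x$, so $I'(Y)=0$. In every other case, the groundings are both
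relevant or both irrelevant. The term $h(x,y)$ for $Y^*$ in $D$ then becomes
$\frac12h(x,y)+\frac12h(x_0,y)$ in $D'$, so $I'(Y)=I(Y)/2$. \qed
\end{proof}

Theorem~\ref{thm:main} follows. If the targets were consistent in both databases,
then \eqref{eq:test} and Lemma~\ref{lem:two} would give
\[
I(Y)=I(X)=I'(X)=I'(Y)\in\{0,\;I(Y)/2\}.
\]
Hence $I(X)=I(Y)=0$, which contradicts Lemma~\ref{lem:one}. \qed

\paragraph{Example.}
In the running example of \cite{Schulte2014}, $\mathit{gender}(\A)$ has parents
$\mathit{gender}(\B)$ and $\mathit{Friend}(\A,\B)$. The probability of being a woman
is $0.55$ given a female friend and $0.37$ given a male friend. Let $\A$ range
over Sam alone and $\B$ over a single friend of Sam. Both gender nodes have
interaction $\ln\frac{0.55\cdot0.63}{0.37\cdot0.45}\approx0.73$. Now give Sam a
second friend. Sam's interaction is halved, while the first friend's stays the
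same, so the two conditionals are inconsistent.

\section{Scope of the Consistency Characterization}\label{sec:scope}

This section examines the hypotheses and the converse. The proof above does not
depend on it.

\subsection{Why the Hypotheses Are Needed}

\paragraph{Choice of populations.}
Consider the template $f(\A)\to g(\B)$ with two attributes. If both populations
have $n$ members, for instance because they coincide, then the distributions
\eqref{eq:prop} are the full conditionals of
\[
p\;\propto\;\prod_a\theta(f(a))\prod_{a,b}\theta(g(b)\mid f(a))^{1/n}.
\]
So the theorem cannot hold for arbitrary populations fixed in advance.

\paragraph{Non-redundancy under omission.}
Consider $R(\A,\B)\to f(\A)\leftarrow S(\A,\B)$, where $R$ and $S$ are
relationships. Let $\theta(f\mid R,S)$ be non-uniform exactly when both parents
are false. Both edges satisfy \eqref{eq:nonred}, but only with a false
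relationship in $\pa$. No target has a relevant grounding in which both parents
are false. Under omission, the term of this family therefore never depends on
the target's value, and the distributions \eqref{eq:prop} are those of independent
variables.

\subsection{Prescribed and Shared Populations}

Call a template \textbf{linked} if no two nodes have the same relationship
functor and, in each family, every variable that occurs in some but not all
members occurs in a relationship of that family. The gender template is linked.
When populations overlap, a ground node may instantiate several template nodes.
As in \cite{Schulte2014}, the conditional of $T_i^*$ is computed from $T_i$.

\begin{corollary}
Let a linked template with $k$ variables satisfy the hypotheses of
Theorem~\ref{thm:main} under omission. Then the conclusion holds for any
prescribed populations, shared or not, that each contain at least $k+1$
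individuals not named in the template.
\end{corollary}

\begin{proof}
Take whichever of $D,D'$ is inconsistent, and identify its at most $k+1$
individuals with distinct such members of the prescribed populations. Make all
additional ground relationships false, and give additional attributes any
values. Consider a grounding of a family that extends the grounding of a target
and sends some variable outside its original population. That variable does not
occur in the target, so it occurs in a relationship $R$ of the family other than
the target. The resulting instance of $R$ is an additional one, because no other
node has the functor of $R$. It is false, so the grounding is irrelevant. Thus
the relevant groundings, and with them both conditionals, are unchanged. \qed
\end{proof}

\subsection{Balanced Templates}

\begin{proposition}
Under fallback, a template with no redundant edges is consistent for all
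pairwise disjoint populations of fresh individuals if and only if every edge is
balanced.
\end{proposition}

\begin{proof}
Suppose that every edge is balanced. Each ground node instantiates one template
node, and determines exactly one grounding of each family containing that node.
The ground graph with the tables $\theta$ is therefore an ordinary Bayesian
network. The right side of \eqref{eq:prop} is the product of those of its factors
that involve the target, so \eqref{eq:prop} gives its full conditionals.

Suppose that some edge is unbalanced, and take the database of
Section~\ref{sec:proof} that is inconsistent. A joint distribution with the
positive full conditionals \eqref{eq:prop} would be positive, since changing one
value preserves positive probability. Conditioning it on $\Lambda^*$ would give a
joint distribution for the two targets with the required conditionals. \qed
\end{proof}

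\section{Related Work}

Dependency networks are due to Heckerman et al.\ \cite{Heckerman2000}, and their
relational form to Neville and Jensen \cite{Neville2007}.

\emph{The original proof.} Theorem~\ref{thm:main}, and the insight that unequal
normalization at the two ends of an edge causes inconsistency, belong to Schulte
et al.\ \cite{Schulte2014}. So does the use of an edge without common children.
Our extremal choice is a short form of the descent in their Lemma~2. What is new
here is the comparison of $D$ with $D'$. It replaces their construction of
unequal counts (Lemma~1), their factorization of the conditionals (Lemma~3), and
their cancellation of exponents (Lemma~4). It also needs no reduction to binary
variables. Their calculation treats the relevant counts as independent of the
target values, which can fail when a target is a relationship; the comparison
makes no such assumption. We know of no proof other than theirs. Our references
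are to the arXiv text, as we have not examined the full text of the journal
version \cite{Schulte2016}.

\emph{Compatible conditionals.} The test \eqref{eq:test} is the classical
equality of odds ratios; see \cite{Arnold1989,Besag1974} and the account in
\cite{Slavkovic2004}. Schulte et al.\ use it in multiplicative form and credit it
to Lowd \cite{Lowd2012}.

\emph{Population size.} The behaviour of relational models when individuals are
added has been studied in work on projectivity \cite{Jaeger2018} and on scaling
weights by domain size \cite{Mittal2018,Weitkamper2021}. We use no result from
that work.

\section{Conclusion}

In a joint distribution, two variables have the same odds ratio whichever of
them is predicted. The proportion equation cannot preserve this symmetry across
an unbalanced edge, because a duplicated individual enters the average at only
one end. This gives the theorem of Schulte et al., with a witness that has at
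most one more individual than the template has variables, apart from any
constants named in the template.

\end{document}
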